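# Zero Forcing Precoding and Finite Banks of Generalized Inverses

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study zero forcing precoding for $K$ single-antenna users. Under a total power constraint, one generalized inverse of the channel is optimal for every performance measure. Under per-antenna constraints the optimal inverse changes with the measure, and we determine how many inverses are then needed. The transmitter knows the channel and prepares a bank of $2^{bK}$ inverses. Once the user weights are given, it selects one inverse and optimizes the user powers. We prove that, as $K\to\infty$, the worst-case power factor needed to match the optimal zero forcing design converges to**

$$\frac{1}{1-2^{-b}}\ \text{ for weighted fairness},\qquad \frac{e^{-2^{-b}}}{1-2^{-b}}\ \text{ for weighted throughput}.$$

**The upper bounds hold for every full row-rank channel, whatever the number of antennas and the signal-to-noise ratio. The lower bounds are approached by sparse channels with orthogonal rows and $O(K)$ antennas. In particular, no bank of subexponential size guarantees a bounded loss. The proof also gives the exact exponent for covering a high-dimensional probability simplex by divergence balls of fixed radius.**

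***Index Terms*— Zero forcing precoding, generalized inverses, per-antenna constraints, power control, divergence covering.**

## I. Introduction

Zero forcing (ZF) precoding is attractive for the multiple input single output (MISO) broadcast channel because it splits the transmitter design in two. The beams are obtained by inverting the channel, and the priorities of the users are handled afterwards by power control. Wiesel, Eldar and Shamai [1] justified this separation under a total power constraint, where the pseudo-inverse is optimal for every performance measure. They also showed that it fails under per-antenna constraints. There the best generalized inverse depends on the measure, and they computed it for fairness and for throughput by convex optimization.

Per-antenna design has also been treated through uplink-downlink duality [2], extended to general linear constraints and block diagonalization [3], [4], and solved by cheaper iterations [5]. It remains an active subject [6], [7]. These methods optimize the beams anew for each objective. They leave open how much of the separation between beam design and power control survives. Does the inverse have to follow the priorities closely, or would a few inverses and good power control do almost as well?

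We answer this question for the weighted versions of both criteria in [1]. We allow the choice of the inverse to depend on $b$ bits per user of information about the objective, and leave power control unrestricted. For each $b>0$ we find the exact power penalty relative to optimal ZF, in the worst case over channels and in the limit of many users. One bit per user costs $3.01$ dB for fairness and $0.84$ dB for throughput. The upper bounds do not involve the number of antennas, although each antenna adds a constraint. On the other hand, both penalties diverge as $b\to0$. Thus the single inverse of [1] must be replaced by exponentially many, even if a large constant loss is acceptable. To our knowledge, this tradeoff has not been determined before.

Finite sets of precoders are familiar from limited feedback [8], [9], and the expression $1-2^{-b}$ appears in [9] for a single user with $b$ bits per antenna. Those works quantize the channel. Here the channel is known and every member of the bank cancels the interference exactly. Closer in spirit are oblivious routing [10], where paths are fixed before the demands are known, and finite adaptability in robust optimization [11].

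Several of our tools are classical. The fairness upper bound is a random covering argument in the style of [12]. The throughput upper bound uses the proportional fairness inequality [13] and the logarithmic tangent bound of [14] to reduce the design to divergence covering, which was studied in [15], [16]. We obtain the exact covering exponent at a fixed radius by drawing codewords from a tilted log-stable law. The matching count is a form of Shtarkov's sum [17], whose large-alphabet behavior and tilted distribution appear in [18], [19].

The main step of the converse shows that, on certain networks, unrestricted power control with one inverse is worth no more than a short list of fixed power allocations. This statement resembles the hypergraph container theorems [20], [21]. We prove it directly with the conditioning method of [22], [23].

Section II defines the problem and states the main theorem. Section III describes the region attained by generalized inverses. Sections IV and V contain the upper and lower bounds, and Section VI evaluates them.

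We write matrices and vectors in boldface. Inequalities between vectors are elementwise, and $\mathbf 1$ is the all-ones vector. A set in $\mathbb R_+^K$ is down-closed if it contains every nonnegative vector below any of its members. The probability simplex in $\mathbb R^K$ is $\Delta$. Divergence, entropy, mutual information and binary entropy are denoted by $D(\cdot\|\cdot)$, $\mathsf H$, $I$ and $h_2$, all in nats. We use $0^0=1$, and omit terms with zero weight from sums of logarithms.

## II. Problem formulation

A transmitter with $N$ antennas serves $K\le N$ users through a real $K\times N$ channel $\mathbf H$ of full row rank. Each user has unit noise variance. A generalized inverse, or simply an inverse, is a matrix $\mathbf G$ with $\mathbf{HG}=\mathbf I$. The ZF precoder

$$\mathbf T=\mathbf G\,\mathrm{diag}\{\sqrt{\mathbf q}\}$$

acts on independent unit-variance symbols and gives user $k$ the signal-to-noise ratio (SNR) $q_k$. Define

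$$\mathcal Q_{\mathbf G}=\Big\{\mathbf q\ge\mathbf 0:\ \sum_k q_kG_{n,k}^2\le1\ \ \forall\,n\Big\},\qquad \mathcal Q=\bigcup_{\mathbf{HG}=\mathbf I}\mathcal Q_{\mathbf G}. \tag{1}$$

With power $p$ per antenna, power control with the inverse $\mathbf G$ attains $p\mathcal Q_{\mathbf G}$, and unrestricted ZF attains $p\mathcal Q$.

We consider two families of measures, indexed by nonzero weights $\mathbf w\ge\mathbf 0$:

- Fairness: $f(\mathbf q)=\min_{k:\,w_k>0}q_k/w_k$.
- Throughput: $f(\mathbf q)=\sum_kw_k\ln(1+q_k)$.

A *bank* $\mathcal B$ is a finite set of inverses of $\mathbf H$. It *achieves the factor* $\alpha$ for a family of measures if

$$\max_{\mathbf G\in\mathcal B}\ \max_{\mathbf q\in\alpha p\mathcal Q_{\mathbf G}}f(\mathbf q)\ \ge\ \max_{\mathbf q\in p\mathcal Q}f(\mathbf q) \tag{2}$$

for every $f$ in the family and every $p>0$. Its *penalty* is the infimum of these $\alpha$.

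Both penalties concern the whole ZF region. For fairness, taking $\mathbf w\in\mathcal Q$ shows that (2) is equivalent to

$$\mathcal Q\subseteq\bigcup_{\mathbf G\in\mathcal B}\alpha\mathcal Q_{\mathbf G}, \tag{3}$$

and then the bank serves every performance measure. For throughput, (2) compares support functions of rate regions. It says that every ZF rate vector can be obtained by time sharing within the bank, with power $\alpha p$ per antenna in each slot.

For each channel, take the infimum of the penalty over banks with at most $2^{bK}$ members. Let $\alpha_{\rm F}(K,b)$ and $\alpha_{\rm T}(K,b)$ be the suprema of this quantity over $N$ and $\mathbf H$, for fairness and throughput respectively. Under a total power constraint the corresponding quantities equal one, even with a single inverse [1, Theorem 1]. Our main result is the following.

*Theorem 1:* For every $b>0$,

$$\lim_{K\to\infty}\alpha_{\rm F}(K,b)=\frac1{1-2^{-b}},\qquad \lim_{K\to\infty}\alpha_{\rm T}(K,b)=\frac{e^{-2^{-b}}}{1-2^{-b}}. \tag{4}$$

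With $\tau=1-2^{-b}$, the limits are $1/\tau$ and $e^{\tau-1}/\tau$. Both are continuous and strictly decreasing on $(0,1)$. The upper bounds in (4) follow from Theorems 2 and 3 by letting $\tau$ increase to $1-2^{-b}$. The lower bounds are given by Theorem 4.

## III. Generalized inverses

Each set $\mathcal Q_{\mathbf G}$ is a polytope. Their union is convex as well, as is implicit in the tightness of the relaxation in [1]. We give a direct proof.

*Lemma 1:* The set $\mathcal Q$ is compact, convex and down-closed, and has nonempty interior. For every positive $\mathbf y\in\Delta$ there is a positive $\mathbf q^{\mathbf y}\in\mathcal Q$ such that

$$\sum_k y_k\frac{q_k}{q^{\mathbf y}_k}\le1\qquad\forall\,\mathbf q\in\mathcal Q. \tag{5}$$

*Proof:* Every $\mathcal Q_{\mathbf G}$ is down-closed and contains all sufficiently small nonnegative vectors. The matrices $\mathbf T$ with $\mathbf{HT}$ diagonal and row norms at most one form a compact set. Its image under $\mathbf T\mapsto([\mathbf{HT}]_{k,k}^2)_k$ is $\mathcal Q$, because a column with $[\mathbf{HT}]_{k,k}=0$ can be replaced by zero.

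Let $\mathbf q\in\mathcal Q_{\mathbf G}$, $\mathbf q'\in\mathcal Q_{\mathbf G'}$ and $\mathbf q''=\theta\mathbf q+(1-\theta)\mathbf q'$ with $0\le\theta\le1$. Define an inverse $\mathbf G''$ by its columns

$$\mathbf g_k''=\frac{\theta q_k\mathbf g_k+(1-\theta)q_k'\mathbf g_k'}{q_k''},$$

with $\mathbf g''_k=\mathbf g_k$ if $q''_k=0$. Convexity of the square gives

$$q_k''(G''_{n,k})^2\le\theta q_kG_{n,k}^2+(1-\theta)q_k'(G'_{n,k})^2 ,$$

so $\mathbf q''\in\mathcal Q_{\mathbf G''}$.

Finally, let $\mathbf q^{\mathbf y}$ maximize $\sum_ky_k\ln q_k$ over $\mathcal Q$. It is positive, and the derivative towards any $\mathbf q\in\mathcal Q$ is nonpositive. This is (5). ■

The next section uses the channel only through this lemma. Its results therefore extend to complex channels, and to any finite set of constraints $\mathrm{Tr}\{\mathbf A_i\mathbf{TT}^T\}\le p$ with $\mathbf A_i\succeq\mathbf 0$ and $\sum_i\mathbf A_i\succ\mathbf 0$. This includes unequal amplifiers and per-base-station constraints.

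## IV. Upper bounds

### A. Fairness

By (3), it suffices to find a few points of $\alpha\mathcal Q$ such that every point of $\mathcal Q$ lies below one of them.

*Theorem 2:* Let $0<\tau<1$, and let $M$ be an integer with

$$M>(1-\tau)^{-K}K\ln(1+K^2).$$

Every channel has a bank of at most $M$ inverses that achieves the factor $\alpha=(1+1/K)/\tau$ for fairness.

*Proof:* Let $u_k=\max_{\mathbf q\in\mathcal Q}q_k$. By Lemma 1, $\mathbf u/K\in\mathcal Q$. Given $\mathbf q\in\mathcal Q$, round each $q_k$ up to a multiple of $u_k/K^2$. The result $\hat{\mathbf q}$ satisfies $\hat{\mathbf q}\le\mathbf q+\mathbf u/K^2$, so it belongs to $\mathcal Q'=(1+1/K)\mathcal Q$. There are at most $(1+K^2)^K$ such vectors.

Draw $M$ points independently and uniformly from $\mathcal Q'/\tau=\alpha\mathcal Q$. By convexity,

$$\hat{\mathbf q}+(1/\tau-1)\mathcal Q'\subseteq\mathcal Q'/\tau .$$

The set on the left lies above $\hat{\mathbf q}$ and occupies a fraction $(1-\tau)^K$ of the volume. Hence the probability that some $\hat{\mathbf q}$ lies below none of the drawn points is at most

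$$(1+K^2)^K\exp\{-M(1-\tau)^K\}<1.$$

Fix a successful draw, and for each point choose $\mathbf G$ such that the point lies in $\alpha\mathcal Q_{\mathbf G}$. These inverses satisfy (3). ■

An explicit bank, indexed by scalar rounding, needs at most $\log_2e$ additional bits per user.

*Proposition 1:* For every $\alpha>1$ and every channel, a bank of at most $\big(e\alpha/(\alpha-1)\big)^K$ inverses achieves the factor $\alpha$ for fairness.

*Proof:* Let $\mathbf q^*=\mathbf q^{\mathbf y}$ for $\mathbf y=\mathbf 1/K$. Given $\mathbf q\in\mathcal Q$, put

$$j_k=\Big\lfloor\frac{q_k}{(\alpha-1)q_k^*}\Big\rfloor,\qquad v_k=(\alpha-1)(j_k+1)q^*_k .$$

Then $\mathbf q\le\mathbf v\le\mathbf q+(\alpha-1)\mathbf q^*$, so $\mathbf v\in\alpha\mathcal Q$. By (5), $\sum_kj_k\le K/(\alpha-1)$. The number of vectors $\mathbf v$ is thus at most $\binom{K+\lfloor K/(\alpha-1)\rfloor}{K}\le(e\alpha/(\alpha-1))^K$. Choose one inverse for each. ■

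### B. Throughput

For throughput, a loss of one user can be offset by a gain of another. The appropriate covering is then in divergence.

*Lemma 2:* For every $0<\tau<1$ there is a constant $C$ with the following property. For each $K\ge2$ there is a set $\mathcal Y$ of at most $(1-\tau)^{-K}e^{C\sqrt K}$ positive vectors in $\Delta$ such that

$$\min_{\mathbf y\in\mathcal Y}D(\mathbf a\|\mathbf y)\le\tau-1-\ln\tau+\frac C{\sqrt K}\qquad\forall\,\mathbf a\in\Delta. \tag{6}$$

*Proof:* See Appendix I. ■

*Theorem 3:* Let $\tau$, $C$ and $K$ be as in Lemma 2. Every channel has a bank of at most $(1-\tau)^{-K}e^{C\sqrt K}$ inverses that achieves the factor $\alpha=e^{\tau-1+C/\sqrt K}/\tau$ for throughput.

*Proof:* For each $\mathbf y\in\mathcal Y$, include an inverse $\mathbf G$ with $\mathbf q^{\mathbf y}\in\mathcal Q_{\mathbf G}$. Fix $\mathbf w$ and $p$, and let $\mathbf q\in\mathcal Q$ maximize $f(p\mathbf q)$. The maximum is positive, so we can define $A>0$ and $\mathbf a\in\Delta$ by

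$$Aa_k=\frac{w_kpq_k}{1+pq_k}.$$

Choose $\mathbf y\in\mathcal Y$ with $D(\mathbf a\|\mathbf y)\le\ln\alpha$. By Jensen's inequality and (5),

$$\sum_ka_k\ln\frac{q_k}{q_k^{\mathbf y}}=D(\mathbf a\|\mathbf y)+\sum_ka_k\ln\frac{y_kq_k}{a_kq_k^{\mathbf y}}\le\ln\alpha. \tag{7}$$

The convex function $x\mapsto\ln(1+e^x)$ lies above its tangent at $x=\ln(pq_k)$. Users with $a_k=0$ contribute nothing to $f(p\mathbf q)$. Therefore

$$f(\alpha p\mathbf q^{\mathbf y})\ge f(p\mathbf q)+A\sum_ka_k\ln\frac{\alpha q_k^{\mathbf y}}{q_k}\ge f(p\mathbf q),$$

where the last step is (7). ■

Multiplying the rows of $\mathbf H$ by nonzero gains rescales the columns of each inverse and the coordinates of $\mathcal Q$. Both constructions commute with this rescaling. Hence the same beams also serve all values of the individual user gains.

## V. Lower bounds

The banks of Section IV use only one power allocation per inverse, up to a common scale. We now show that unrestricted power control does not improve their worst-case exponents.

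### A. A distributed antenna network

Divide $K_0=Jm$ users into $J$ groups of size $m$. A *site* $S$ is a set containing one user from each group, and the network has all $m^J$ sites. Each site has $2^J$ antennas, indexed by $\boldsymbol\sigma\in\{\pm1\}^J$. Antenna $(S,\boldsymbol\sigma)$ has gain $\sigma_i$ to the user of $S$ in group $i$, and gain zero to all users outside $S$.

Call this channel $\mathbf H_0$. Each user hears $d=2^Jm^{J-1}$ antennas, and $\mathbf H_0\mathbf H_0^T=d\,\mathbf I$. The columns also have equal norms, so the pseudo-inverse is optimal for unweighted fairness by [1, Proposition 1]. We put

$$p_0=J/d^2,\qquad\mathcal R=p_0\mathcal Q,\qquad\mathcal R_{\mathbf G}=p_0\mathcal Q_{\mathbf G}.$$

With the total power $Np_0$, the ZF region would be the simplex $\sum_kq_k\le K_0$. An inverse adapted to the target nearly attains any bounded point of this simplex.

*Lemma 3:* Let $W>0$ and $0<\eta<1$. For all sufficiently large $J$ and all $m$, every $\mathbf w\in[0,W]^{K_0}$ with $\sum_kw_k\le K_0$ satisfies $(1-\eta)\mathbf w\in\mathcal R$.

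*Proof:* Let $\epsilon=\eta/3$, and call $S$ active if $\sum_{j\in S}w_j\le(1+\epsilon)J$. For a uniform site containing a given user $k$, this sum has mean at most $J+W$ and variance at most $JW^2$. By Chebyshev's inequality, the fraction $\phi_k$ of these sites that are active is at least $1-\epsilon$ when $J$ is large.

Let $G_{n,k}=[\mathbf H_0]_{k,n}/(d\phi_k)$ for antennas at active sites, and let the other rows be zero. The sign patterns of different users are orthogonal within each site, so $\mathbf H_0\mathbf G=\mathbf I$. For every antenna,

$$\sum_kw_kG_{n,k}^2\le\frac{1+\epsilon}{(1-\epsilon)^2}\,p_0\le\frac{p_0}{1-\eta}. \qquad ■$$

In contrast, everything that a fixed inverse can attain lies below a short list of points of a slightly larger simplex.

*Lemma 4:* Fix $J$ and $0<\eta<1$, and let $m$ be sufficiently large. For every inverse $\mathbf G$ of $\mathbf H_0$ there is a list of at most $e^{\eta K_0}$ vectors $\mathbf v\ge\mathbf 0$, each with $\sum_kv_k\le(1+\eta)K_0$, such that every $\mathbf q\in\mathcal R_{\mathbf G}$ satisfies $\mathbf q\le\mathbf v$ for some $\mathbf v$ in the list.

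*Proof:* See Appendix II. ■

### B. Counting the weights served by one point

For nonnegative vectors $\mathbf z$ and $\mathbf u$, we say that $\mathbf z$ *serves* $\mathbf u$ if

$$\mathbf u\le\mathbf z\quad\text{(fairness)},\qquad\qquad\prod_ku_k^{u_k}\le\prod_kz_k^{u_k}\quad\text{(throughput)}.$$

Both relations are preserved by increasing $\mathbf z$, and by multiplying the two vectors by a common positive number. We will need the tree function identity [24]

$$\sum_{j\ge0}\frac{(cj)^j}{j!}=\frac1{1-\tau},\qquad c=\tau e^{-\tau},\quad0<\tau<1. \tag{8}$$

*Lemma 5:* Let $0<\tau<1$ and $1<B<1/(1-\tau)$. Put $\alpha=1/\tau$ for fairness and $\alpha=e^{\tau-1}/\tau$ for throughput. There is a distribution $\pi$ on some set $\{0,\dots,V\}$, with positive mean, that has the following property. If $\mathbf U$ has $K$ independent entries with law $\pi$, then

$$\Pr\Big\{\sum_kU_k=\ell\ \text{ and }\ \mathbf z\text{ serves }\mathbf U\Big\}\le B^{-K} \tag{9}$$

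for all $K,\ell\ge1$ and all $\mathbf z\ge\mathbf 0$ with $\sum_kz_k\le\alpha\ell$.

*Proof:* For fairness, take $\lambda>0$ and let $\omega(0)=1$ and $\omega(j)=e^{\lambda j}-e^{\lambda(j-1)}$ for $j\ge1$. Put $\pi(j)=\omega(j)e^{-\alpha\lambda j}/\Gamma$ for $0\le j\le V$. As $V\to\infty$, the normalizer $\Gamma$ tends to

$$1+\frac{1-e^{-\lambda}}{e^{(\alpha-1)\lambda}-1}.$$

As $\lambda\to0$, this tends to $\alpha/(\alpha-1)=1/(1-\tau)$. We can therefore choose $\lambda$ and $V$ with $\Gamma\ge B$. Since $\sum_{j\le z}\omega(j)\le e^{\lambda z}$, the probability in (9) is at most

$$\Gamma^{-K}e^{-\alpha\lambda\ell}\prod_ke^{\lambda z_k}\le\Gamma^{-K}.$$

For throughput, let $c=\tau e^{-\tau}=1/(e\alpha)$ and $\pi(j)=(cj)^j/(j!\,\Gamma)$ for $0\le j\le V$. By (8), $\Gamma\ge B$ when $V$ is large. By the multinomial theorem and $\ell!\ge(\ell/e)^\ell$, the probability in (9) is at most

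$$\Gamma^{-K}c^\ell\sum_{u_1+\dots+u_K=\ell}\ \prod_k\frac{z_k^{u_k}}{u_k!}\le\Gamma^{-K}\frac{(c\alpha\ell)^\ell}{\ell!}\le\Gamma^{-K}. \qquad ■$$

Lemmas 2 and 5 also settle the covering problem itself.

*Corollary 1:* Fix $0<\tau<1$. The least size of a set $\mathcal Y\subset\Delta$ with $\min_{\mathbf y\in\mathcal Y}D(\mathbf a\|\mathbf y)\le\tau-1-\ln\tau$ for all $\mathbf a\in\Delta$ is $(1-\tau)^{-K+o(K)}$.

*Proof:* For the upper bound, apply Lemma 2 with a parameter slightly larger than $\tau$. For the lower bound, use the throughput case of Lemma 5. Every $\mathbf U$ with sum $\ell\ge1$ is served by $\alpha\ell\mathbf y$ for some $\mathbf y\in\mathcal Y$. Summing (9) over $\ell$ and $\mathbf y$ gives $1-\pi(0)^K\le|\mathcal Y|\,VK\,B^{-K}$, and $B$ can be arbitrarily close to $1/(1-\tau)$. ■

### C. The converse

*Theorem 4:* Fix $b>0$ and one of the two criteria. Let $\alpha_0>0$ be smaller than the corresponding limit in (4). For all sufficiently large $K$, there is a channel for which no bank of at most $2^{bK}$ inverses achieves the factor $\alpha_0$. Its entries lie in $\{0,\pm1\}$ and its rows are orthogonal. The ratio $N/K$ and the number of nonzero entries in each row and column are bounded in terms of $b$ and $\alpha_0$.

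*Proof:* We first choose the parameters. Take $\tau\in(1-2^{-b},1)$ such that the number $\alpha$ in Lemma 5 exceeds $\alpha_0$. Take $B$ with $2^b<B<1/(1-\tau)$. Let $\pi$ and $V$ be given by that lemma, and let $\mu$ be the mean of $\pi$. Choose $0<\eta<1$ with

$$\frac{\alpha_0(1+\eta)+\eta}{1-\eta}\le\alpha,\qquad Be^{-2\eta}>2^b. \tag{10}$$

Choose $J$ by Lemma 3 with $W=2V/\mu$. Then take $m$ so large that Lemma 4 applies, that $2VK_0\le e^{\eta K_0}$, and that the sum of $K_0$ independent samples from $\pi$ is at least $\mu K_0/2$ with probability at least $1/2$. This sum takes at most $VK_0$ positive values. Hence it equals some $\ell_0\ge\mu K_0/2$ with probability at least $e^{-\eta K_0}$.

Let $\mathbf H$ be block diagonal, with $r=\lfloor K/K_0\rfloor$ copies of $\mathbf H_0$ and an identity block for the remaining users. These remaining users get weight zero, and we restrict all vectors to the other $K'=rK_0$ coordinates.

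The diagonal blocks of an inverse $\mathbf G$ of $\mathbf H$ are inverses of the corresponding blocks of $\mathbf H$. Its other entries only add to the antenna powers. By Lemma 4, applied to each block, $\mathcal R_{\mathbf G}$ lies below a list of at most $e^{\eta K'}$ vectors $\mathbf v$ with $\sum_kv_k\le(1+\eta)K'$.

Draw $\mathbf U$ with $K'$ independent entries of law $\pi$. Let $E$ be the event that every block of $\mathbf U$ has sum $\ell_0$, so that $\Pr\{E\}\ge e^{-\eta K'}$. On $E$, use the weights $\mathbf w=(K_0/\ell_0)\mathbf U$. Lemma 3, applied to each block, gives $(1-\eta)\mathbf w\in\mathcal R$.

Suppose that $\mathcal B$ achieves the factor $\alpha_0$, and apply (2) with $p=p_0/\eta$. There are $\mathbf G\in\mathcal B$ and $\mathbf q\in\alpha_0\mathcal R_{\mathbf G}$ with $f(\mathbf q/\eta)\ge f((1-\eta)\mathbf w/\eta)$. For fairness this gives $\mathbf q\ge(1-\eta)\mathbf w$. For throughput it gives $\sum_kw_k\ln(q_k+\eta)\ge\sum_kw_k\ln((1-\eta)w_k)$. In both cases,

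$$\frac{\mathbf q+\eta\mathbf 1}{1-\eta}\ \text{ serves }\ \mathbf w. \tag{11}$$

Consequently, for some $\mathbf v$ in the list of $\mathbf G$, the vector

$$\mathbf z=\frac{\ell_0}{K_0}\cdot\frac{\alpha_0\mathbf v+\eta\mathbf 1}{1-\eta}$$

serves $\mathbf U$. By (10), $\sum_kz_k\le\alpha r\ell_0$. The vector $\mathbf z$ belongs to a set of size at most $|\mathcal B|e^{\eta K'}$ that does not depend on $\mathbf U$. Lemma 5 with $\ell=r\ell_0$ now gives

$$e^{-\eta K'}\le\Pr\{E\}\le|\mathcal B|\,e^{\eta K'}B^{-K'}.$$

Thus $|\mathcal B|\ge(Be^{-2\eta})^{K'}$. Since $K'/K\to1$, (10) shows that this exceeds $2^{bK}$ for large $K$. ■

The lower bound does not depend on exact zero forcing by the bank, or on the special sign patterns.

*Proposition 2:* The lower bound on the bank size in Theorem 4 remains valid under either of the following changes.

(a) The precoder may be $\mathbf{GA}$, where $\mathbf G\in\mathcal B$ and $\mathbf A$ is any $K\times K$ matrix chosen for the given $f$ and $p$. The left side of (2) is then evaluated at the signal-to-interference-plus-noise ratios (SINRs).

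(b) Each site has a sufficiently large fixed number of antennas, with independent standard Gaussian gains to its users. The bound then holds with probability tending to one as $K\to\infty$, even though the bank is chosen after the channel is drawn.

*Proof:* See Appendix III. ■

## VI. Numerical results

The table evaluates the two limits in (4).

| Bits per user $b$ | Fairness (dB) | Throughput (dB) |
|---|---|---|
| 0.25 | 7.98 | 4.33 |
| 0.5 | 5.33 | 2.26 |
| 1 | 3.01 | 0.84 |
| 2 | 1.25 | 0.16 |
| 3 | 0.58 | 0.04 |
| 4 | 0.28 | 0.01 |

For large $b$, the relative excess power is asymptotic to $2^{-b}$ for fairness and to $2^{-2b}/2$ for throughput. Throughput therefore needs about half as many bits for the same small loss. As $b\to0$, the penalties grow as $1/(b\ln2)$ and $1/(eb\ln2)$. By Theorem 4, banks of size $2^{o(K)}$ have unbounded worst-case penalty under either criterion.

## VII. Conclusion

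We determined how strongly the optimal generalized inverse depends on the performance measure under per-antenna constraints. For a fixed power penalty and many users, a constant number of bits per user is sufficient for every channel and necessary for some. The constant is given exactly by (4) for weighted fairness and weighted throughput. In the worst case, power control does not reduce it.

The limits are asymptotic, and the networks used in the converse have large degrees. A particular channel may need a much smaller bank. The optimal banks come from random coding, and it is open whether their exponents can be attained with an efficient selection rule. Our benchmark throughout is optimal ZF. The corresponding tradeoff for the capacity region, with dirty paper coding ahead of the inverse, remains to be found.

## Appendix I
## Proof of Lemma 2

There is a positive random variable $Z$ with

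$$E\{Z^u\}=u^u\qquad\forall\,u\ge0. \tag{12}$$

Indeed, the stable variable $X$ with index $1$, skewness $1$, scale $\pi/2$ and shift $0$ satisfies $E\{e^{-uX}\}=e^{u\ln u}$ [25, Proposition 1.2.12], and we take $Z=e^{-X}$.

Let $\zeta$ be the law of $Z$, and put $c=\tau e^{-\tau}<1/e$. By (8) and (12),

$$\nu(dz)=(1-\tau)e^{cz}\zeta(dz),\qquad\zeta_u(dz)=\frac{z^u}{u^u}\,\zeta(dz)\quad(u\ge0)$$

are probability measures. A random codeword will be $\mathbf y=\mathbf Y/\sum_kY_k$, where the $Y_k$ are independent with law $\nu$. We use the laws $\zeta_u$ to bound the probability that it covers a given point.

Under $\zeta_u$ we have $E\{Z^t\}=(u+t)^{u+t}/u^u$ for $t\ge-u$. Differentiating the logarithm at $t=0$ shows that $u\ln(Z/u)$ has mean $u$ and variance $u$. For $u=0$ we interpret this variable as zero. The mean of $Z$ is the continuous function

$$\psi(u)=\frac{(u+1)^{u+1}}{u^u},\qquad\max\{1,eu\}\le\psi(u)\le e(u+1).$$

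Its variance is $\psi(u)\big(\psi(u+1)-\psi(u)\big)\le2e\psi(u)$.

Fix $\mathbf a\in\Delta$. The continuous function $\theta\mapsto c\sum_k\psi(\theta a_k)$ lies between $cK$ and $ce(\theta+K)$. Since $ce<1$, it has a fixed point $\theta$, and

$$cK\le\theta\le\frac{ceK}{1-ce}. \tag{13}$$

Put $u_k=\theta a_k$ and

$$\Sigma=c\sum_kY_k,\qquad\Lambda=\sum_ku_k\ln\frac{Y_k}{u_k}.$$

Under the product of the laws $\zeta_{u_k}$, both variables have mean $\theta$. Their variances are at most $2\theta$ and $\theta$. By Chebyshev's inequality, the event

$$|\Sigma-\theta|\le3\sqrt\theta,\qquad|\Lambda-\theta|\le3\sqrt\theta \tag{14}$$

has probability at least $2/3$ under this product law. The density of $\nu^{\otimes K}$ with respect to it is $(1-\tau)^Ke^{\Sigma-\Lambda}$. Hence, under $\nu^{\otimes K}$, the event (14) has probability at least

$$\tfrac23(1-\tau)^Ke^{-6\sqrt\theta}. \tag{15}$$

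On this event,

$$D(\mathbf a\|\mathbf y)=\ln\frac\Sigma{c\theta}-\frac\Lambda\theta\le\tau-1-\ln\tau+\frac6{\sqrt\theta}. \tag{16}$$

Consider the at most $(K^2+1)^K$ points of $\Delta$ whose entries are multiples of $K^{-2}$. By (13), (15), (16) and a union bound, some set of $(1-\tau)^{-K}e^{O(\sqrt K)}$ codewords covers all of them within divergence $\tau-1-\ln\tau+O(K^{-1/2})$. The implied constants depend only on $\tau$.

Replace each codeword by $(1-1/K)\mathbf y+K^{-2}\mathbf 1$. This increases divergences by at most $-\ln(1-1/K)$ and makes all entries at least $K^{-2}$. Every $\mathbf a\in\Delta$ is within $\ell_1$ distance $1/K$ of a grid point. Moving this distance changes $\sum_ka_k\ln(1/y_k)$ by at most $2\ln K/K$. It changes the entropy of $\mathbf a$ by at most the same amount [26, Theorem 17.3.3]. This proves (6). ■

## Appendix II
## Proof of Lemma 4

We first average the constraints within each site. For $k\in S$, let $x_{S,k}$ be $d^2$ times the mean of $G_{n,k}^2$ over the antennas of $S$. Row $k$ of $\mathbf H_0$ has squared norm $d$ and is supported on $d$ antennas. The identity $[\mathbf H_0\mathbf G]_{k,k}=1$ and the Cauchy–Schwarz inequality give

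$$\frac1{m^{J-1}}\sum_{S\ni k}x_{S,k}\ge1\qquad\forall\,k. \tag{17}$$

Every $\mathbf q\in\mathcal R_{\mathbf G}$ satisfies

$$\sum_{k\in S}q_kx_{S,k}\le J\qquad\forall\,S. \tag{18}$$

In particular, $q_k\le J$ for all $k$.

Put $\epsilon=\eta/2$. Let $\mathcal A$ be the set of multiples of $\epsilon$ in $[0,J]$, and let $A=|\mathcal A|$. Choose $\gamma>0$ and then an integer $L$, both independent of $m$ and $\mathbf G$, such that

$$\gamma J\le\frac\epsilon4,\qquad\sqrt\gamma\le\frac\epsilon8,\qquad h_2(\sqrt\gamma)\le\epsilon,\qquad\beta:=\frac{J\ln A}{L\gamma^J}\le\frac\epsilon{4J}.$$

We claim that, for every nonempty $\mathcal F\subseteq\mathcal R_{\mathbf G}\cap\mathcal A^{K_0}$, some vector with sum at most $(1+\epsilon)K_0$ lies above a fraction at least

$$\rho=\frac\epsilon8A^{-LJ}e^{-\epsilon K_0} \tag{19}$$

of the members of $\mathcal F$.

The claim implies the lemma. Apply it repeatedly to the points of $\mathcal R_{\mathbf G}\cap\mathcal A^{K_0}$ that are not yet covered. None remain after at most $1+K_0\rho^{-1}\ln A$ steps, and this is at most $e^{\eta K_0}$ for large $m$. Every $\mathbf q\in\mathcal R_{\mathbf G}$ can be rounded down into $\mathcal R_{\mathbf G}\cap\mathcal A^{K_0}$. Adding $\epsilon\mathbf 1$ to the selected vectors therefore gives the required list.

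To prove the claim, let $\mathbf X$ be uniform on $\mathcal F$. Draw uniform sites $S_1,S_2,\dots$ independently of each other and of $\mathbf X$. Let $Z_j$ consist of the first $j$ sites and the entries of $\mathbf X$ on them. The quantity $K_0^{-1}\sum_k\mathsf H(X_k|Z_j)$ is nonincreasing in $j$ and lies in $[0,\ln A]$. Hence, for some $0\le j<L$,

$$\frac1{K_0}\sum_k\delta_k\le\frac{\ln A}L,\qquad\text{where }\ \delta_k=\mathsf H(X_k|Z_j)-\mathsf H(X_k|Z_{j+1}).$$

Fix this $j$ and write $Z=Z_j$. Let $S=\{k_1,\dots,k_J\}$ be a fresh uniform site, with $k_i$ in group $i$. Let $\Theta(Z,S)$ be the divergence between the conditional joint law of $(X_k)_{k\in S}$ and the product of its conditional marginals. By the chain rule,

$$E\{\Theta\}=\sum_{i=1}^JI\big(X_{k_i};X_{k_1},\dots,X_{k_{i-1}}\,\big|\,Z,S\big).$$

The user $k_i$ is uniform in its group and independent of $k_1,\dots,k_{i-1}$. For a fixed user $k$, observing the first $i-1$ entries of a fresh site gives no more information about $X_k$ than observing the whole site, which gives $\delta_k$. The $i$th term is thus at most the mean of $\delta_k$ over group $i$. It follows that

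$$E\{\Theta\}\le\frac{J\ln A}L. \tag{20}$$

Let $t_k=t_k(Z)$ be the largest $t\in\mathcal A$ with $\Pr\{X_k\ge t\,|\,Z\}\ge\gamma$. Then

$$\Pr\{X_k>t_k\,|\,Z\}<\gamma. \tag{21}$$

Call $(Z,S)$ bad if $\sum_{k\in S}t_kx_{S,k}>J$. For a bad pair, consider the event that $X_k\ge t_k$ for all $k\in S$. By (18), it has conditional probability zero. Under the product of the marginals it has probability at least $\gamma^J$. The data processing inequality gives $\Theta\ge-\ln(1-\gamma^J)\ge\gamma^J$. By (20), the probability of a bad pair is at most $\beta$.

For each $k$, some member of $\mathcal F$ has $k$th entry at least $t_k$. Hence (18) gives $t_kx_{S,k}\le J$ for every site containing $k$, whether or not the pair is bad. Using (17), we obtain

$$\frac1mE\Big\{\sum_kt_k\Big\}\le E\Big\{\sum_{k\in S}t_kx_{S,k}\Big\}\le J+\beta J^2. \tag{22}$$

Call user $k$ exceptional if $X_k>t_k$. Set $v_k=J$ for exceptional users and $v_k=t_k$ for the others, so that $\mathbf X\le\mathbf v$. By (21) and (22),

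$$E\Big\{\sum_kv_k\Big\}\le(1+\beta J+\gamma J)K_0\le(1+\epsilon/2)K_0.$$

By Markov's inequality, $\sum_kv_k\le(1+\epsilon)K_0$ with probability at least $\epsilon/4$. Likewise, more than $\sqrt\gamma K_0$ users are exceptional with probability at most $\sqrt\gamma\le\epsilon/8$. Thus, with probability at least $\epsilon/8$, the sum is at most $(1+\epsilon)K_0$ and at most $\sqrt\gamma K_0$ users are exceptional.

Fix $S_1,\dots,S_j$ for which this event has conditional probability at least $\epsilon/8$. The vector $\mathbf X$ is still uniform on $\mathcal F$. Now $\mathbf v$ is determined by at most $LJ$ observed entries and by the set of exceptional users. On the event, it therefore takes at most $A^{LJ}e^{h_2(\sqrt\gamma)K_0}$ values. One of these values occurs with probability at least $\rho$, which proves the claim. ■

## Appendix III
## Proof of Proposition 2

(a) The proof of Theorem 4 uses (2) only to obtain (11), so it suffices to recover (11). The SINR of user $k$ is

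$$\frac{A_{k,k}^2}{1+\sum_{j\ne k}A_{k,j}^2}.$$

First take a positive $\mathbf q^\circ\in\mathcal R$ and positive weights $\mathbf w$ for all $K$ users, with $\mathbf w=\mathbf q^\circ$ in the case of fairness. Let $p=tp_0$ with $t\to\infty$, and choose precoders $\mathbf{GA}$ that attain at least $f(t\mathbf q^\circ)$ with power $\alpha_0p$ per antenna.

Since $\mathbf A=\mathbf H(\mathbf{GA})$, the matrices $\mathbf A/\sqrt t$ are bounded, and every SINR is $O(t)$. As all weights are positive, attaining $f(t\mathbf q^\circ)$ forces every SINR to be at least a positive constant times $t$. The off-diagonal entries of $\mathbf A$ are therefore bounded. Along a subsequence, $\mathbf G$ is fixed and $\mathbf A/\sqrt t$ converges to a diagonal matrix. Its squared diagonal is a vector $\mathbf q\in\alpha_0\mathcal R_{\mathbf G}$ satisfying

$$\mathbf q\ge\mathbf q^\circ\quad\text{(fairness)},\qquad\sum_kw_k\ln q_k\ge\sum_kw_k\ln q_k^\circ\quad\text{(throughput)}. \tag{23}$$

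Now let $\mathbf w$ be a weight vector from the proof of Theorem 4, and fix a positive $\mathbf q^+\in\mathcal R$. Apply (23) to $\mathbf q^\circ=(1-\epsilon)(1-\eta)\mathbf w+\epsilon\mathbf q^+$, using the weights $\mathbf w+\epsilon\mathbf 1$ for throughput. Let $\epsilon\to0$. The bank is finite, its regions are compact, and $\epsilon\ln\epsilon\to0$. A subsequential limit therefore satisfies (23) with $\mathbf q^\circ=(1-\eta)\mathbf w$. This implies (11).

(b) Keep $\tau$, $B$, $\pi$, $\eta$ and $W$ as in the proof of Theorem 4. Give each site $N_0\ge J$ antennas, and put $d=N_0m^{J-1}$ and $p_0=J/d^2$. Each block $\mathbf H_0$ has full row rank almost surely. Choose $\epsilon>0$ with $(1+\epsilon)^3/(1-\epsilon)^2\le1/(1-\eta)$.

Scaling the channel does not change the penalty. Call a block good if, after multiplication by $(1+\epsilon)^{-1/2}$, its squared row norms are at most $d$ and the conclusion of Lemma 3 holds for the finitely many block weight vectors used in Theorem 4. The first condition gives (17), and (18) needs no assumption on the gains. Hence Lemma 4 holds for every good block.

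Fix one of these weight vectors. Declare antenna $n$ active if

$$\sum_kw_k[\mathbf H_0]_{k,n}^2\le(1+\epsilon)J\qquad\text{and}\qquad\max_k\big|[\mathbf H_0]_{k,n}\big|\le C_0.$$

For a uniform antenna heard by user $k$, the sum on the left has mean at most $J+W$ and variance at most $3JW^2$. Taking $J$ and then $C_0$ large makes the probability of inactivity as small as desired, uniformly in $m$ and $\mathbf w$. By the Cauchy–Schwarz inequality we can thus ensure

$$\phi_k:=E\big\{[\mathbf H_0]_{k,n}^2\,1\{n\text{ is active}\}\big\}\ge1-\epsilon .$$

Choose $m$ and $\ell_0$ as before. Let $\mathbf G_0$ be $\mathbf H_0^T/d$ with its inactive rows set to zero. As $N_0\to\infty$, the law of large numbers gives $\mathbf H_0\mathbf G_0\to\mathrm{diag}\{\phi_k\}$ in probability. The off-diagonal limits vanish because activity does not depend on the signs of the gains.

The entries of $d\mathbf G_0$ are bounded by $C_0$, and $K_0$ is fixed. Hence, with probability tending to one, the inverse $\mathbf G=\mathbf G_0(\mathbf H_0\mathbf G_0)^{-1}$ satisfies

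$$\max_n\sum_kw_kG_{n,k}^2\le\frac{(1+\epsilon)^2}{(1-\epsilon)^2}\,p_0.$$

Scaling the channel multiplies these powers by $1+\epsilon$, which gives the conclusion of Lemma 3. The row norm condition also holds with probability tending to one. A block is therefore good with probability tending to one as $N_0\to\infty$.

Finally, choose $\delta>0$ with $(Be^{-2\eta})^{1-\delta}>2^b$, and fix $N_0$ so that a block is good with probability greater than $1-\delta/2$. The blocks are independent. With probability tending to one as $K\to\infty$, the good blocks contain at least $(1-\delta)K$ users. Give all other users weight zero. The proof of Theorem 4 then yields $|\mathcal B|\ge(Be^{-2\eta})^{(1-\delta)K}>2^{bK}$. ■
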